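\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Tr}{\mathrm{Tr}\,}
\newcommand{\rank}{\mathrm{rank}\,}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\CE}{\mathfrak{C}_{H,E}}

\begin{document}

\title{Semicontinuity bounds for the von Neumann entropy and the optimal choice of majorization inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how large $S(\rho)-S(\sigma)$ can be if the majorization inequalities between the spectra of $\rho$ and $\sigma$ are known only at the indices from a set $K\subseteq\N$, and how this set should be chosen.

A semicontinuity bound with no rank or energy constraint exists if and only if $K$ is infinite and the ratios of its consecutive elements are bounded. In this case the one-sided Audenaert inequality holds with a gap ratio of $K$ in place of the dimension. For geometric progressions starting at $1$ the optimal bound is found.

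For a positive operator $G$ with a nondecreasing sequence of eigenvalues we describe all the sets $K$ which guarantee that $S(\rho)\leq S(\sigma)+\Tr G\rho$. This gives an asymptotically optimal choice of $N$ inequalities under an energy constraint, for any Hamiltonian with zero ground energy satisfying the Gibbs condition.

If the energy levels are $h_n\sim cn^{1/\ell}$ and the energy bound is fixed, then the maximal violation of Schur concavity has exact order $N^{-1/\ell}$ for the first $N$ inequalities, $N^{-1-1/\ell}$ for the best $N$ inequalities (the constant is computed), and $N^{-2-1/\ell}$ for the best $N$ inequalities depending on $\rho$.
\end{abstract}

\tableofcontents

\section{Introduction}

Let $\{\lambda^\rho_i\}$ and $\{\lambda^\sigma_i\}$ be the eigenvalues of quantum states $\rho$ and $\sigma$, listed with multiplicity from the largest one downwards. The von Neumann entropy is Schur concave, so the inequalities
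\begin{equation}\label{maj}
\sum_{i=1}^{k}\lambda^\rho_i\geq\sum_{i=1}^{k}\lambda^\sigma_i,
\end{equation}
taken for all $k\in\N$, imply that $S(\rho)\leq S(\sigma)$. Shirokov \cite{Sh1} asked what remains of this conclusion when (\ref{maj}) is known only for $k=1,\dots,m$. He bounded $S(\rho)-S(\sigma)$ in terms of $m$, the trace distance, and the rank or the energy of $\rho$, extending the bounds of \cite{Aud,LCB,BDJS}. He also introduced the $\varepsilon$-sufficient majorization dimension, which is the least $m$ making the relative violation at most $\varepsilon$ on a set of states with bounded energy. General Schur concave functions are treated in \cite{Sh2}, again for $k=1,\dots,m$.

These works count the inequalities (\ref{maj}) in their natural order. Here we ask \emph{which of the inequalities (\ref{maj}) the entropy actually needs}. If only $N$ of them may be used, which ones should be taken? For bipartite pure states this is a question about which of Vidal's entanglement monotones \cite{Vid} control the entanglement entropy.

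The initial segments turn out to be far from the best choice. The inequalities with $k=1,2,4,8,\dots$ alone imply that $S(\rho)\leq S(\sigma)+0.279$ for states of any rank and energy, and they imply the same semicontinuity bound as for a qubit. Theorem \ref{T1} describes all the sets of indices for which such constraint-free bounds exist. Theorem \ref{T2} is an exact criterion for the violation to be bounded by the mean value of a given positive operator with a nondecreasing sequence of eigenvalues. Theorems \ref{T3} and \ref{T4} concern the best choice of $N$ indices. If the energy levels grow as $n^{1/\ell}$ (as for an $\ell$-mode oscillator) and the energy bound on $\rho$ is fixed, then the number of inequalities needed to ensure $S(\rho)-S(\sigma)\leq\delta$ has the following exact order as $\delta\to0$:
\begin{center}
\begin{tabular}{l|l}
the first inequalities & $\delta^{-\ell}$\\
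the best inequalities chosen in advance & $\delta^{-\ell/(\ell+1)}$\\
the best inequalities chosen for $\rho$ (worst case) & $\delta^{-\ell/(2\ell+1)}$
\end{tabular}
\end{center}
So the exponent stays below $1$ in the second case, and below $1/2$ in the third, for any number of modes.

The closest result known to us for general sets of indices comes from source coding. Ryabko, Astola and Egiazarian \cite{RAE} found the largest entropy increase caused by averaging a non-increasing distribution on $d$ letters over consecutive groups. They deduced that $O(\delta^{-1}\ln d)$ groups keep it below $\delta$. Together with Schur concavity, their formula gives the case of our bounds in which neither the distance nor the energy is used (see Remark \ref{R1}). We take from \cite{RAE} the idea of reducing to uniform distributions by convexity. Geometric partitions were used earlier by Birg\'e \cite{Bir} to approximate monotone densities. The proof of Theorem \ref{T4} uses the adaptive halving method of Birman and Solomyak \cite{BS}.

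\section{Preliminaries}

All states act on an infinite-dimensional separable Hilbert space. We write $S(\rho)=-\Tr\rho\ln\rho\in[0,+\infty]$ for the entropy and $h(x)=-x\ln x-(1-x)\ln(1-x)$ for the binary entropy. The notation $A\asymp B$ means that $A/B$ stays between two positive constants, and $A\sim B$ means that $A/B\to1$.

We consider positive operators of the form
\begin{equation}\label{G}
G=\sum_{i=1}^{+\infty}g_i|\varphi_i\rangle\langle\varphi_i|,\qquad 0\leq g_1\leq g_2\leq\dots,
\end{equation}
where $\{\varphi_i\}$ is an orthonormal basis. The sequence $\{g_i\}$ may be bounded. Mirsky's inequality and Ky Fan's maximum principle give
\begin{equation}\label{MKF}
\sum_i|\lambda^\rho_i-\lambda^\sigma_i|\leq\|\rho-\sigma\|_1,\qquad \sum_i g_i\lambda^\rho_i\leq\Tr G\rho
\end{equation}
for all states $\rho$ and $\sigma$ (see \cite[Section 4.4]{BDJS} and the references there).

By a \emph{Hamiltonian} we always mean an operator $H$ of the form (\ref{G}) with eigenvalues $0=h_1\leq h_2\leq\dots$ that satisfies the Gibbs condition: $\Tr e^{-\beta H}<+\infty$ for all $\beta>0$. For $E>0$ let $\CE$ be the set of states with $\Tr H\rho\leq E$. By the Gibbs variational principle \cite{Weh},
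\begin{equation}\label{F}
F_H(E)\doteq\sup_{\rho\in\CE}S(\rho)=\min_{\beta>0}\left\{\beta E+\ln\Tr e^{-\beta H}\right\}.
\end{equation}
Some of our results need the growth condition
\begin{equation}\label{pow}
h_n\sim c\,n^{1/\ell}\quad\text{as }n\to+\infty,\qquad c,\ell>0.
\end{equation}
It holds for the $\ell$-mode oscillator, and it implies that $\Tr e^{-\beta H}=O(\beta^{-\ell})$ as $\beta\to0$.

For $x>0$ put
\[
\psi(x)\doteq\max\Big\{0,\ \max_{s\in\N}\,s\ln\frac{x}{s}\Big\},\qquad \psi(+\infty)\doteq+\infty .
\]
This function is continuous, vanishes on $(0,1]$, increases strictly to $+\infty$ on $[1,+\infty)$, and satisfies $\psi(x)\leq x/e$.

\section{The main results}

\subsection{Semicontinuity bounds without constraints}

Let $K=\{k_1<k_2<\dots\}\subseteq\N$ and $k_0=0$. We say that $\rho$ \emph{$K$-majorizes} $\sigma$, and write $\rho\succ_K\sigma$, if (\ref{maj}) holds for all $k\in K$. The $m$-partial majorization of \cite{Sh1} is the case $K=\{1,\dots,m\}$.

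For integers $0\leq a<b\leq+\infty$ let $(a,b]$ be the set of all $i\in\N$ with $a<i\leq b$. The intervals $(k_j,k_{j+1}]$ are called the \emph{blocks} of $K$. If $K$ has $N<+\infty$ elements, we put $k_{N+1}=+\infty$, so that the last block is infinite. The \emph{gap ratio} of $K$ is
\[
D(K)\doteq\sup_{j\geq0}\frac{k_{j+1}}{k_j+1}\in[1,+\infty].
\]
If it is finite, then for $\mu\geq0$ we define
\[
\Phi_K(\mu)\doteq\sup_{(a,b]}\ \max_{a<n\leq b}\ \frac{n-a}{n}\ln\Big(1+e^{-\mu}\,\frac{b-n}{n-a}\Big),
\]
where the supremum is over the blocks of $K$. The optimal semicontinuity bound under $K$-majorization is the function
\[
\omega_K(\varepsilon)\doteq\sup\left\{S(\rho)-S(\sigma)\ \middle|\ \rho\succ_K\sigma,\ \tfrac12\|\rho-\sigma\|_1\leq\varepsilon,\ S(\sigma)<+\infty\right\}.
\]

\begin{theorem}\label{T1}
Let $K\subseteq\N$ and $D=D(K)$.

\smallskip
{\rm A)} If $D<+\infty$, then
\begin{equation}\label{dual}
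\sup_{\varepsilon\in[0,1]}\{\omega_K(\varepsilon)-\mu\varepsilon\}=\Phi_K(\mu)\qquad\forall\mu\geq0.
\end{equation}
In particular, for $\varepsilon\in(0,1]$,
\begin{equation}\label{aud}
\omega_K(\varepsilon)\leq\begin{cases}\varepsilon\ln(D-1)+h(\varepsilon)&\text{if }\ \varepsilon<1-1/D,\\ \ln D&\text{if }\ \varepsilon\geq1-1/D.\end{cases}
\end{equation}

{\rm B)} If $D=+\infty$, then $\omega_K(\varepsilon)=+\infty$ for all $\varepsilon\in(0,1]$.

\smallskip
{\rm C)} Let $K$ be infinite, $k_1=1$ and $k_{j+1}\leq\kappa k_j$ for all $j\geq1$, where $\kappa>1$. Then for $\varepsilon\in(0,1]$
\begin{equation}\label{geom}
\omega_K(\varepsilon)\leq\Omega_\kappa(\varepsilon)\doteq\sup_{\substack{0<x<1-1/\kappa\\ 0\leq y\leq\min\{x,\varepsilon\}}}\Big\{x\,h\Big(\frac yx\Big)+y\ln\frac{\kappa(1-x)-1}{x}\Big\}.
\end{equation}
If in addition $\limsup_j k_{j+1}/k_j=\kappa$, then equality holds for all $\varepsilon\in(0,1]$.
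\end{theorem}

All the theorems are proved in Section 5.

\begin{remark}\label{R1}
The number $\Phi_K(0)$ is the grouping redundancy in \cite[Theorem 1]{RAE}, so (\ref{dual}) with $\mu=0$ is essentially due to that paper. The whole family (\ref{dual}) determines the least concave majorant of $\omega_K$.
\end{remark}

\begin{remark}\label{R2}
If $\rank\rho\leq d$, then (\ref{maj}) is automatic for $k\geq d$, so these indices can be added to $K$. For $K=\emptyset$ we get $D=d$, and (\ref{aud}) is the one-sided Audenaert inequality \cite{Aud,LCB}. For $K=\{1,\dots,m\}$ with $1\leq m<d-1$ we get $D=d/(m+1)$. This improves Theorem 1A in \cite{Sh1}, which is (\ref{aud}) with the larger number $d-m$ in place of $D$. For $K=\{\lfloor d^{j/(N+1)}\rfloor\}_{j=1}^N$ we get $D\leq d^{1/(N+1)}$, and hence
\begin{equation}\label{rankN}
S(\rho)-S(\sigma)\leq\frac{\ln d}{N+1}.
\end{equation}
\end{remark}

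\begin{example}
Let $K=\{1,\kappa,\kappa^2,\dots\}$ for an integer $\kappa\geq2$. Then $D=\kappa$ and $\omega_K=\Omega_\kappa$. Maximizing first over $y$ and then over $x$, we obtain
\[
\omega_K(1)=\max_x\ x\ln\frac{(\kappa-1)(1-x)}{x}=W\Big(\frac{\kappa-1}{e}\Big),
\]
where $W$ is the inverse of $t\mapsto te^t$. For $\kappa=2$ the supremum of the violation is $W(1/e)=0.278\ldots$, and $\omega_K(\varepsilon)\leq h(\varepsilon)$ for $\varepsilon\leq1/2$.
\end{example}

\subsection{A criterion for energy-type bounds}

Let $G$ be an operator of the form (\ref{G}). Put
\[
Z_n\doteq\sum_{i=1}^n e^{-g_i}\quad(0\leq n\leq+\infty),\qquad R_a\doteq a\ln\frac{a}{Z_a}\quad(a\in\N),\qquad R_0\doteq0.
\]
We call an interval $(a,b]$ \emph{admissible} for $G$ if
\begin{equation}\label{adm}
\psi(Z_b-Z_a)\leq R_a .
\end{equation}
This notion has the following properties.
\begin{itemize}
\item[(a)] If $Z_b-Z_a\leq1$, then $(a,b]$ is admissible. In particular, all intervals of length $1$ are admissible.
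\item[(b)] If $Z_b\leq a+1$, then $(a,b]$ is admissible. Indeed, the log-sum inequality gives $s\ln\frac{Z_b-Z_a}{s}-R_a\leq(a+s)\ln\frac{Z_b}{a+s}\leq0$ for $s\in\N$.
\item[(c)] Subintervals of admissible intervals are admissible, since $a/Z_a$ is nondecreasing and at least $1$. Increasing the numbers $g_i$ also preserves admissibility.
\item[(d)] If $(a,b]$ is admissible for all finite $b$, then so is $(a,+\infty]$.
\end{itemize}
So we may define a \emph{greedy sequence}. Put $k_0=0$, let $k_{j+1}$ be the largest $b\leq+\infty$ for which $(k_j,b]$ is admissible, and stop if $k_{j+1}=+\infty$. Let $K(G)$ be the set of the finite terms $k_j$ with $j\geq1$, and let $\nu(G)\leq+\infty$ be their number.

\begin{theorem}\label{T2}
Let $G$ be an operator of the form (\ref{G}).

\smallskip
{\rm A)} A set $K\subseteq\N$ has the property
\begin{equation}\label{lin}
\rho\succ_K\sigma\quad\Longrightarrow\quad S(\rho)\leq S(\sigma)+\Tr G\rho
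\end{equation}
if and only if all its blocks are admissible for $G$.

\smallskip
{\rm B)} The set $K(G)$ has the least cardinality among the sets with this property.
\end{theorem}

\begin{remark}
For $K=\emptyset$ the criterion reads $\Tr e^{-G}\leq1$, and part A is the Gibbs variational principle. For $G=0$ it reads $K=\N$, and part A says that the entropy is Schur concave and that none of the inequalities (\ref{maj}) can be omitted.
\end{remark}

\subsection{On the best $N$ inequalities for the set of states with bounded energy}

For a state $\rho$ with finite entropy put
\[
\delta_K(\rho)\doteq\sup\{S(\rho)-S(\sigma)\,|\,\rho\succ_K\sigma\}.
\]
For a Hamiltonian $H$, a number $E>0$ and $N\in\N$ put
\[
\Delta_K(E)\doteq\sup_{\rho\in\CE}\delta_K(\rho),\qquad \Delta^*_N(E)\doteq\inf_{|K|\leq N}\Delta_K(E).
\]
Thus $\Delta^*_N(E)$ is the best guarantee that $N$ majorization inequalities can give. The energy of $\sigma$ is not restricted.

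\begin{theorem}\label{T3}
Let $H$ be a Hamiltonian.

\smallskip
{\rm A)} For all $N\in\N$ and $E>0$,
\begin{equation}\label{univ}
\Delta^*_N(E)\leq\frac{F_H((N+1)E)}{N+1}.
\end{equation}
If (\ref{pow}) holds and $N$ is fixed, then $\Delta^*_N(E)\sim F_H(E)/(N+1)$ as $E\to+\infty$.

\smallskip
{\rm B)} Let $\beta_N\doteq\inf\{\beta>0\,|\,\nu(\beta H)\leq N\}$. Then $\Delta^*_N(E)\leq\beta_NE$, and for each fixed $E>0$
\[
\Delta^*_N(E)\sim\beta_NE\quad\text{as }N\to+\infty .
\]

{\rm C)} Let (\ref{pow}) hold, let $E>0$ be fixed, and put $\theta=\ell/(\ell+1)$. Then, as $N\to+\infty$,
\begin{equation}\label{asym}
\Delta^*_N(E)\sim\frac{C_\theta^{1/\theta}}{\theta}\,\frac{E}{Nh_N},\qquad\text{where}\quad C_\theta\doteq\sum_{w=2}^{+\infty}\frac{\psi(w)^\theta}{w(w-1)},
\end{equation}
while $\Delta_{\{1,\dots,N\}}(E)\asymp1/h_N$.
\end{theorem}

Part B shows that the greedy sets $K(\beta H)$, which do not depend on $E$, are asymptotically optimal for every $E$. It needs no regularity of the spectrum.

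\begin{remark}\label{R4}
Let (\ref{pow}) hold and $\varepsilon\in(0,1)$. The $\varepsilon$-sufficient majorization dimension of \cite{Sh1} is the least $m$ for which $m$-partial majorization within $\CE$ implies $S(\rho)-S(\sigma)\leq\varepsilon F_H(E)$. It is at least $E^{\ell(1-\varepsilon)-o(1)}$ as $E\to+\infty$ (see Section 5.3). By part A, the same accuracy is achieved for all large $E$ with only $\lfloor1/\varepsilon\rfloor$ inequalities, whose indices depend on $E$.
\end{remark}

\begin{example}
For the number operator of a quantum oscillator we have $h_n=n-1$, $\theta=1/2$ and $C_{1/2}\approx1.308$. So $\Delta^*_N(E)\sim2C_{1/2}^2E/N^2$. As $\delta\to0$, the least number of inequalities guaranteeing $S(\rho)-S(\sigma)\leq\delta$ is asymptotic to $C_{1/2}\sqrt{2E/\delta}\approx1.85\sqrt{E/\delta}$. An initial segment must have length of order $1/\delta$.
\end{example}

\section{On the state-dependent choice of the inequalities}

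Suppose that $\rho$ is known and is to be compared with an arbitrary state $\sigma$. Then $K$ can be adapted to the spectrum of $\rho$, and the relevant quantity is
\[
\delta^*_N(\rho)\doteq\inf_{|K|\leq N}\delta_K(\rho).
\]

\begin{theorem}\label{T4}
{\rm A)} There are absolute constants $C,C'>0$ and $d_0$ such that
\[
C'\Big(\frac{\ln d}{N}\Big)^2\leq\sup_{\rank\rho\leq d}\delta^*_N(\rho)\leq C\Big(\frac{\ln d}{N}\Big)^2 .
\]
The upper bound holds for all $d\geq2$ and $N\in\N$. The lower bound holds for $d\geq d_0$ and $\ln d\leq N\leq\sqrt d$.

\smallskip
{\rm B)} If $H$ is a Hamiltonian satisfying (\ref{pow}) and $E>0$ is fixed, then
\[
\sup_{\rho\in\CE}\delta^*_N(\rho)\asymp\frac{1}{N^2h_N}\quad\text{as }N\to+\infty,
\]
with constants depending on $H$ and $E$.
\end{theorem}

\begin{remark}
Up to constants, knowledge of $\rho$ squares the bound (\ref{rankN}) and gains a further factor $1/N$ in (\ref{asym}). We do not determine the best constants in Theorem \ref{T4}. The table in the Introduction is obtained by inverting the rates in Theorems \ref{T3}C and \ref{T4}B.
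\end{remark}

\section{The classical versions of the theorems and their proofs}

For probability distributions $p$ and $q$ on $\N$, let $S(p)$ be the Shannon entropy and $\TV(p,q)=\frac12\sum_i|p_i-q_i|$. We write $p\succ_Kq$ if this relation holds for the states $\sum_ip_i|\varphi_i\rangle\langle\varphi_i|$ and $\sum_iq_i|\varphi_i\rangle\langle\varphi_i|$. The classical versions of Theorems \ref{T1}--\ref{T4} are their restrictions to such diagonal states.

By (\ref{MKF}), replacing states by their ordered spectra increases neither the distance nor the energy. It preserves the entropies, the ranks and the relation $\succ_K$. So it suffices to prove the classical versions, and in all upper bounds we may assume that $p$ and $q$ are non-increasing.

In all our examples $q$ is non-increasing. To check that $p\succ_Kq$, it then suffices to compare the partial sums of $p$ and $q$ without rearranging $p$. We denote by $u^n$ the uniform distribution on $\{1,\dots,n\}$. The upper bounds rest on Lemmas \ref{L1} and \ref{L2}, which are proved independently in Section 5.5.

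\subsection{Proof of Theorem \ref{T1}}

For $x,z>0$ and $0\leq y\leq x$ put
\[
f(x,y,z)=x\,h\Big(\frac yx\Big)+y\ln\frac zx=(x-y)\ln\frac{x}{x-y}+y\ln\frac zy .
\]
The second expression shows that $f$ is jointly concave. Since $\max_t\{h(t)+t\ln r\}=\ln(1+r)$, we have
\begin{equation}\label{leg}
\max_{0\leq y\leq x}\{f(x,y,z)-\mu y\}=x\ln\left(1+e^{-\mu}z/x\right).
\end{equation}

Let $0\leq a<n<b<+\infty$ be integers such that $(a,b]$ lies in one block of $K$. Put $x=(n-a)/n$ and $z=(b-n)/n$, and let $y\in[0,x]$. Let $p$ be equal to $1/n$ on $(0,a]$, to $(x-y)/(n-a)$ on $(a,n]$, and to $y/(b-n)$ on $(n,b]$. The partial sums of $p$ and $u^n$ coincide for $k\leq a$ and for $k\geq b$. A direct calculation gives
\begin{equation}\label{pair}
p\succ_Ku^n,\qquad \TV(p,u^n)=y,\qquad S(p)-S(u^n)=f(x,y,z).
\end{equation}
By (\ref{leg}) with $\mu=0$, for a suitable $y$ we have
\begin{equation}\label{pair0}
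S(p)-S(u^n)=\frac{n-a}{n}\ln\frac{b-a}{n-a}\geq\frac{n-a}{n}\ln\frac bn .
\end{equation}

A) The inequality ``$\geq$'' in (\ref{dual}) follows from (\ref{leg}) and (\ref{pair}). For the converse, let $n\in\N$ and let $(a,b]$ be the block containing $n$. Put
\[
c_n=\frac1n\cdot\frac{n-a}{n-a+e^{-\mu}(b-n)}\leq\frac1n .
\]
Let $v^n$ be equal to $1/n$ on $(0,a]$, to $c_n$ on $(a,n]$, to $e^{-\mu}c_n$ on $(n,b]$, and to $0$ beyond $b$. This is a non-increasing probability distribution, and
\[
\frac1n\sum_{i=1}^n\ln\frac1{nv^n_i}=\frac{n-a}{n}\ln\Big(1+e^{-\mu}\frac{b-n}{n-a}\Big)\leq\Phi_K(\mu).
\]
Lemma \ref{L1} with $g_i\equiv0$ gives $\omega_K(\varepsilon)\leq\mu\varepsilon+\Phi_K(\mu)$, which proves (\ref{dual}).

We have $x\ln(1+t/x)\leq\ln(1+t)$ for $x\in(0,1]$ and $t\geq0$, and $(b-n)/n\leq D-1$. Hence $\Phi_K(\mu)\leq\ln(1+e^{-\mu}(D-1))$. To get (\ref{aud}), take $e^{-\mu}=\varepsilon/((1-\varepsilon)(D-1))$ in the first case and $\mu=0$ in the second.

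\smallskip
B) The blocks contain finite intervals $(a,b]$ with arbitrarily large $b/(a+1)$. In (\ref{pair}) take $n=2a+1$, so that $x>1/2$, and $y=\min\{\varepsilon,1/2\}$. Then $f(x,y,z)\geq y\ln z$, and $z$ is arbitrarily large.

\smallskip
C) The formula in (\ref{geom}) defines a finite nonnegative nondecreasing function $\Omega_\kappa$ on $[0,+\infty)$. It is concave because $f$ is jointly concave. Let $\mu\geq0$ be the slope of a supporting line of $\Omega_\kappa$ at $\varepsilon$.

If $(a,b]$ is a block and $a<n<b$, then $a\geq1$ and $b\leq\kappa a$. So the numbers $x$ and $z$ defined above satisfy $x<1-1/\kappa$ and $z\leq\kappa(1-x)-1$. Hence for all $y\in[0,x]$
\[
f(x,y,z)-\mu y\leq\Omega_\kappa(y)-\mu y\leq\Omega_\kappa(\varepsilon)-\mu\varepsilon .
\]
The right side is at least $\Omega_\kappa(0)=0$. By (\ref{leg}) we get $\Phi_K(\mu)\leq\Omega_\kappa(\varepsilon)-\mu\varepsilon$, and (\ref{geom}) follows from (\ref{dual}).

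Now let $b/a\to\kappa$ along a sequence of blocks with $a\to+\infty$. For $x,y$ as in (\ref{geom}) choose $n=\lceil a/(1-x)\rceil$. Then $(n-a)/n\geq x$, $(n-a)/n\to x$ and $(b-n)/n\to\kappa(1-x)-1>0$. By (\ref{pair}), $\omega_K(\varepsilon)\geq f(x,y,\kappa(1-x)-1)$. $\Box$

\subsection{Proof of Theorem \ref{T2}}

A) \emph{Sufficiency.} Let $n$ belong to a block $(a,b]$. Put $s=n-a$ and $Y=Z_b-Z_a$. By (\ref{adm}), $Y$ is finite. We define a sequence $v^n$ vanishing beyond $b$.

If $Z_b\leq n$, let $v^n=1/n$ on $(0,b]$. Then $\sum_ie^{-g_i}v^n_i\leq1$ and $\sum_{i\leq n}\ln(nv^n_i)=0$.

If $Z_b>n$, then $Y>s$, because $Z_a\leq a$. In this case let
\begin{equation}\label{vn}
v^n_i=\frac{a}{nZ_a}\ \text{ on }(0,a],\qquad v^n_i=\frac{s}{nY}\ \text{ on }(a,b].
\end{equation}
The first value is at least $1/n$ and the second is less than $1/n$. Moreover,
\begin{equation}\label{vn2}
\sum_ie^{-g_i}v^n_i=1,\qquad \frac1n\sum_{i=1}^n\ln\frac1{nv^n_i}=\frac1n\Big(s\ln\frac Ys-R_a\Big),
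\end{equation}
and the last quantity is nonpositive by (\ref{adm}). In both cases $v^n$ is non-increasing and constant on each block. Lemma \ref{L1} with $\mu=\Phi=0$ gives (\ref{lin}).

\emph{Necessity.} Suppose that some block is not admissible. By (d), it contains a finite non-admissible interval $(a,b]$. So $s\ln(Y/s)>R_a\geq0$ for some $s\in\N$, where $Y=Z_b-Z_a$. In particular, $s<Y\leq b-a$.

Put $n=a+s$ and $r_i=e^{-g_i}v^n_i$, with $v^n$ given by (\ref{vn}). This distribution has mass $a/n$ on $(0,a]$ and mass $s/n$ on $(a,b]$, as does $u^n$. Hence $S(r)-\sum_ig_ir_i-\ln n$ equals the second quantity in (\ref{vn2}), which is now positive. Since $Z_k/k$ is non-increasing, we obtain
\begin{equation}\label{wit}
S(r)>S(u^n)+\sum_ig_ir_i,\qquad \sum_{i\leq k}r_i\geq\sum_{i\leq k}u^n_i\quad\text{for }k\leq a\text{ and }k\geq b .
\end{equation}
Thus (\ref{lin}) fails.

\smallskip
B) By part A, $K(G)$ has property (\ref{lin}). Let $\{k'_1<\dots<k'_N\}$ be a finite set with this property, and put $k'_0=0$ and $k'_{N+1}=+\infty$. If $k'_j\leq k_j<k'_{j+1}$, then $(k_j,k'_{j+1}]$ is admissible by (c), so $k_{j+1}\geq k'_{j+1}$. By induction, $k_j\geq k'_j$ as long as $k_j$ is defined. Hence $\nu(G)\leq N$. $\Box$

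\subsection{Proof of Theorem \ref{T3}}

We write $Z_n(\beta)$ and $R_a(\beta)$ for the quantities corresponding to $G=\beta H$, and put $T_a=\sum_{i\leq a}h_i$. We have $R_a(0)=0$ and $R_a'(\beta)=a\sum_{i\leq a}h_ie^{-\beta h_i}/Z_a(\beta)$. The bound $Z_a(\beta)\leq a$ and Chebyshev's sum inequality give
\begin{equation}\label{Rest}
e^{-\beta h_a}T_a\leq R'_a(\beta)\leq T_a,\qquad\text{hence}\qquad e^{-\beta h_a}\beta T_a\leq R_a(\beta)\leq\beta T_a .
\end{equation}

A) Let $\beta>0$, $\alpha=\ln Z_\infty(\beta)/(N+1)>0$ and $G=\beta H+\alpha I$. Put $k_j=\lfloor e^{j\alpha}\rfloor$ for $1\leq j\leq N$ (repetitions are allowed), $k_0=0$ and $k_{N+1}=+\infty$. For $0\leq j\leq N$ we have
\[
e^{-\alpha}Z_{k_{j+1}}(\beta)\leq e^{j\alpha}\leq k_j+1 .
\]
By (b), all the blocks are admissible for $G$. So $\Delta^*_N(E)\leq\alpha+\beta E$ by Theorem \ref{T2}. Minimizing over $\beta$ and using (\ref{F}), we get (\ref{univ}).

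Assume (\ref{pow}) and let $d=\max\{n\,|\,h_n\leq E\}$. Then $\ln d\sim\ell\ln E$ as $E\to+\infty$. Since
\[
\ln d\leq F_H(E)\leq1+\ln Z_\infty(1/E)\leq\ell\ln E+O(1),
\]
we have $F_H((N+1)E)\sim F_H(E)\sim\ln d$.

Any $K$ with $|K|\leq N$ cuts $(0,d]$ into at most $N+1$ intervals $(a,b]$. The product of the ratios $b/\max\{a,1\}$ equals $d$, so one of them is at least $d^{1/(N+1)}$. Fix an integer $L\geq2$. For large $E$ we can apply (\ref{pair0}) to this interval with $n=L\max\{a,1\}$. Both distributions are supported on $(0,d]$, so their energy is at most $E$. Thus
\[
\Delta^*_N(E)\geq\Big(1-\frac1L\Big)\Big(\frac{\ln d}{N+1}-\ln L\Big).
\]
Since $L$ is arbitrary, this proves the asymptotic claim.

If $Lm<d$, the same pair built on $(m,d]$ gives a violation of at least $(1-1/L)\ln(d/(Lm))$ under $m$-partial majorization. This proves the lower bound stated in Remark \ref{R4}.

\smallskip
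B) By (c) and Theorem \ref{T2}, $\nu(\beta H)$ is non-increasing in $\beta$. It is finite, since $(a,+\infty]$ is admissible for large $a$ by (a). It tends to $+\infty$ as $\beta\to0$, since each fixed interval of length $2$ is non-admissible for small $\beta$. Hence $\beta_N>0$ and $\beta_N\to0$. Theorem \ref{T2} gives $\Delta^*_N(E)\leq\beta_NE$.

Fix $\eta\in(0,1)$ and put $\beta=(1-\eta)\beta_N$ and $\beta'=(1-\eta)\beta$. It suffices to show that, for all large $N$, we have $\Delta_K(E)\geq\beta'E$ for every $K$ with $|K|\leq N$. Choose an integer $a_0>1+3/\eta$ such that the arithmetic mean of $h_2,\dots,h_{a_0}$ exceeds $2E$.

For each $k$ the number $\Delta_{\N\setminus\{k\}}(E)$ is positive. To see this, take a strictly decreasing distribution of energy at most $E$ and move a small mass from $k+1$ to $k$. Since $\beta'\to0$, we may therefore assume that $\{1,\dots,a_0\}\subseteq K$.

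As $\nu(\beta H)>N$, some block of $K$ contains a finite interval $(a,b]$ which is not admissible for $\beta H$. By (a), $a\geq a_0$. With $Y(t)=Z_b(t)-Z_a(t)$ we have $\psi(Y(\beta))>R_a(\beta)$. We claim that
\begin{equation}\label{margin}
\psi(Y(\beta'))>(1+\eta/3)R_a(\beta').
\end{equation}

If $\beta h_a\leq1$, then (\ref{Rest}) gives $R_a(\beta)-R_a(\beta')\geq\eta\beta T_a/e\geq(\eta/3)R_a(\beta')$. Since $Y(\beta')\geq Y(\beta)$, this implies (\ref{margin}).

If $\beta h_a>1$, then $Y(\beta')\geq e^\eta x$, where $x=Y(\beta)$. Let $s\in\N$ be such that $\psi(x)=s\ln(x/s)$. Comparing $s$ with $2s$ shows that $\ln(x/s)\leq\ln4$, so $\psi(x)\leq3s$. Hence $\psi(e^\eta x)\geq\psi(x)+\eta s\geq(1+\eta/3)\psi(x)$. Since $R_a(\beta)\geq R_a(\beta')$, this again implies (\ref{margin}).

Put $Z=Z_a(\beta')$. We have $Z\geq Z_{a_0}(\beta')$, and $Z_{a_0}(\beta')\to a_0$. So $Z/(Z-1)\leq1+\eta/3$ for large $N$, uniformly in $K$. Therefore
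\[
(a-1)\ln\frac{a-1}{Z-1}=\int_Z^a\frac{a-1}{x-1}\,dx\leq\frac{Z}{Z-1}\int_Z^a\frac ax\,dx\leq(1+\eta/3)R_a(\beta').
\]
As $h_1=0$, this and (\ref{margin}) mean that $(a-1,b-1]$ is not admissible for the shifted sequence $g_i=\beta'h_{i+1}$. Let $r$ and $u^n$ be the pair in (\ref{wit}) for this interval and this sequence. Then $S(r)-S(u^n)>\beta'E'$, where $E'=\sum_ih_{i+1}r_i$.

For $i\leq a_0-1$ the weights $r_i$ are proportional to $e^{-\beta'h_{i+1}}$. The rest of the mass lies on levels not lower than $h_{a_0}$. Hence
\[
E'\geq\frac{\sum_{i=2}^{a_0}h_ie^{-\beta'h_i}}{\sum_{i=2}^{a_0}e^{-\beta'h_i}}\geq2E
\]
for large $N$, uniformly in $K$. Put $t=E/E'\leq1/2$ and
\begin{equation}\label{ground}
p=(1-t,tr_1,tr_2,\dots),\qquad q=(1-t,tu^n_1,tu^n_2,\dots).
\end{equation}
Then $q$ is non-increasing, $p\succ_Kq$ and $\sum_ih_ip_i=E$. Finally,
\[
S(p)-S(q)=t(S(r)-S(u^n))>\beta'E .
\]

C) Put $n_\beta=(c\theta\beta)^{-\theta}$. We will show that
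\begin{equation}\label{nu}
\nu(\beta H)\sim C_\theta\,n_\beta\quad\text{as }\beta\to0 .
\end{equation}
This gives $\beta_N\sim C_\theta^{1/\theta}/(c\theta N^{1/\theta})$. Since $cN^{1/\theta}\sim Nh_N$, relation (\ref{asym}) then follows from part B.

Let $(a,b]$ be a finite block of $K(\beta H)$ of length $w$. The interval $(a,b+1]$ is not admissible. So the bound $\psi(x)\leq x/e$ and property (b) give
\begin{equation}\label{greedy}
R_a(\beta)<(w+1)/e\leq w,\qquad a+1<Z_\infty(\beta).
\end{equation}
By the second inequality, at most one finite block contains indices greater than $Z_\infty(\beta)$. Let $w(i)\leq+\infty$ be the length of the block containing $i$. As $\nu(\beta H)$ is the number of finite blocks,
\[
\nu(\beta H)=\sum_{i\leq Z_\infty(\beta)}\frac1{w(i)}+O(1)=n_\beta\int_0^{+\infty}\chi_\beta(x)\,dx+O(1).
\]
Here $\chi_\beta(x)=1/w(i)$ if $i\doteq\lceil xn_\beta\rceil\leq Z_\infty(\beta)$, and $\chi_\beta(x)=0$ otherwise.

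\emph{Pointwise limit.} Fix $x$ with $\psi(w)<x^{1/\theta}<\psi(w+1)$ for some $w\in\N$, and let $\beta\to0$. Then $\beta h_{2i}\to0$, so eventually $Z_\infty(\beta)\geq Z_{2i}(\beta)\geq i$. We have $T_a\sim c\theta a^{1/\theta}$. So for $a=i+O(1)$ and fixed $s$, (\ref{Rest}) gives $R_a(\beta)\to x^{1/\theta}$, while $Z_{a+s}(\beta)-Z_a(\beta)\to s$.

Thus, for small $\beta$, the intervals containing $i$ are admissible if their length is at most $w$, and non-admissible if their length is $w+1$. By (c) and the greedy rule, $w(i)=w$. So $\chi_\beta(x)\to1/w$.

\emph{Domination.} Since $Z_\infty(\beta)=O(\beta^{-\ell})$, there is $B>0$ such that $\beta h_i\leq B$ for all $i\leq Z_\infty(\beta)$ and all small $\beta$. If such an $i$ lies in a finite block $(a,b]$ of length $w$, then by (\ref{greedy}) and (\ref{Rest})
\[
w\geq e^{-B}\beta T_a\geq e^{-B}(\beta T_i-w\beta h_i)\geq e^{-B}\beta T_i-w .
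\]
For small $\beta$ we have $\beta T_i\geq x^{1/\theta}/2$ for all $x\geq1$. So $\chi_\beta(x)\leq\min\{1,4e^Bx^{-1/\theta}\}$, and this function is integrable because $\theta<1$.

Dominated convergence and summation by parts give
\[
\lim_{\beta\to0}\frac{\nu(\beta H)}{n_\beta}=\sum_{w=1}^{+\infty}\frac{\psi(w+1)^\theta-\psi(w)^\theta}{w}=C_\theta ,
\]
which is (\ref{nu}).

It remains to consider $K=\{1,\dots,N\}$. By (a) and (b), its blocks are admissible for $\beta H$ if $Z_\infty(\beta)\leq N+1$. This holds for some $\beta=O(N^{-1/\ell})$, so $\Delta_K(E)=O(1/h_N)$. Conversely, let $r,u^{2N}$ be the pair in (\ref{pair0}) with $(a,n,b)=(N,2N,3N)$. Formula (\ref{ground}) with $t=E/h_{3N+1}$ shows that $\Delta_K(E)\geq E\ln2/(2h_{3N+1})$ for large $N$. $\Box$

\subsection{Proof of Theorem \ref{T4}}

\emph{Construction of the set $K$.} Let $p$ be a non-increasing distribution with finite entropy. For an interval $(a,b]$ of length $w<b/8$ put
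\begin{equation}\label{V}
V(a,b)=w\left(\sqrt{p_{b-8w}}-\sqrt{p_{b+8w}}\right)^2 .
\end{equation}
For $j\geq4$ put $P_j=2^jp_{2^{j-1}}$. By monotonicity of $p$,
\begin{equation}\label{Pj}
P_j\leq4\sum_{2^{j-2}<i\leq2^{j-1}}p_i .
\end{equation}

Fix $\tau>0$ and integers $4\leq J_0\leq J_1$. For $J_0\leq j<J_1$ divide $(2^j,2^{j+1}]$ into $16$ equal intervals. As long as some interval has length at least $2$ and $V(a,b)>\tau$, cut it into halves. All the intervals arising inside $(2^j,2^{j+1}]$ satisfy $b-8w>2^{j-1}$. Let $K$ consist of $1,\dots,2^{J_0}$ and the right endpoints of the final intervals.

We count the cuts. Consider the $2^k$ dyadic intervals of length $w=2^{j-k}$ in $(2^j,2^{j+1}]$. The sum of the differences $\sqrt{p_{b-8w}}-\sqrt{p_{b+8w}}$ over these intervals telescopes, and is at most $16\sqrt{p_{2^{j-1}}}$. An interval is cut only if its difference exceeds $\sqrt{\tau/w}$. So at most $\min\{2^k,X^{3/2}2^{-k/2}\}$ of them are cut, where $X=(256P_j/\tau)^{1/3}$.

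Sum the first bound over $2^k\leq X$ and the second over $2^k>X$. This gives at most $2X+X/(1-2^{-1/2})\leq35(P_j/\tau)^{1/3}$ cuts in $(2^j,2^{j+1}]$. So the number of final intervals is at most
\[
Q=16(J_1-J_0)+35\sum_{J_0\leq j<J_1}(P_j/\tau)^{1/3}.
\]
By Lemma \ref{L2},
\begin{equation}\label{design}
|K|\leq2^{J_0}+Q,\qquad \delta_K(p)\leq8\tau Q+\sum_{i>2^{J_1}}p_i\ln\frac e{p_i}.
\end{equation}

\emph{Upper bound in A.} Let $p_i=0$ for $i>d$, and put $J=\max\{4,\lceil\log_2d\rceil\}\asymp\ln d$. If $N<76J$, the claim follows from (\ref{rankN}). Otherwise put $n=N/76\geq J$, $J_0=4$, $J_1=J$ and $\tau=J^2/n^3$. By (\ref{Pj}), $\sum_jP_j\leq4$. H\"older's inequality gives $\sum_{j<J}P_j^{1/3}\leq4^{1/3}J^{2/3}$, so $Q\leq72n$. By (\ref{design}), $|K|\leq16+72n\leq N$ and $\delta_K(p)\leq576J^2/n^2$.

\smallskip
\emph{Upper bound in B.} Let $\sum_ih_ip_i\leq E$. The constants below depend only on $H$ and $E$. For large $n\in\N$ put $J_0=\lfloor\log_2n\rfloor$, $J_1=LJ_0$ and $\tau=1/(n^3h_n)$, where the integer $L$ will depend only on $\ell$. By (\ref{Pj}),
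\[
P_j\leq4E/h_{2^{j-2}}=O\big(2^{-(j-J_0)/\ell}/h_n\big)\quad\text{for }j\geq J_0 .
\]
Hence $Q=O(n)$. Put $M=2^{J_1}$. The inequality $x\ln(e/x)\leq xy+e^{-y}$ with $y=2\ln i$ gives
\[
\sum_{i>M}p_i\ln\frac e{p_i}\leq2E\sup_{i>M}\frac{\ln i}{h_i}+\frac1M .
\]
This is $O(1/(n^2h_n))$ if $L$ is large enough. By (\ref{design}), $|K|\leq Bn$ for a constant $B$, and $\delta_K(p)=O(1/(n^2h_n))$. It remains to take $n=\lfloor N/B\rfloor$.

\smallskip
\emph{A perturbation for the lower bounds.} Let $p$ be a non-increasing distribution with $p_i=\gamma/i$ for $2\leq i\leq d$ and $p_i=0$ for $i>d$. Let $(a,a+2s]\subseteq(1,d]$ be an interval disjoint from $K$, with $3\leq s\leq a/2$. Put $\zeta=\gamma/(4a^2)$ and
\[
\xi_{a+i}=-\xi_{a+s+i}=\zeta\min\{i-1,s-i\},\qquad i=1,\dots,s,
\]
and let $\xi=0$ elsewhere. The sequence $\xi$ has zero sum and vanishes at both ends of the interval. Its consecutive terms differ by at most $\zeta$, while $p_i-p_{i+1}\geq\zeta$ inside the interval. So $q=p+\xi$ is a non-increasing distribution, and $p\succ_Kq$.

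We have $S(q)\leq-\sum_iq_i\ln p_i$ and $\sum_{i=1}^s\min\{i-1,s-i\}=\lfloor(s-1)^2/4\rfloor\geq s^2/9$. Hence
\[
S(p)-S(q)\geq\sum_i\xi_i\ln p_i=\sum_{i=1}^s\xi_{a+i}\ln\frac{a+s+i}{a+i}\geq\frac{\zeta s^2}{9}\cdot\frac{s}{2a}=\frac{\gamma}{72}\Big(\frac sa\Big)^3 .
\]
Perturbations on disjoint intervals can be made simultaneously, and these lower bounds add up. A set with at most $N$ elements misses at least $N$ of any $2N$ disjoint intervals. So if $(1,d]$ contains $2N$ disjoint intervals $(a,a+2s]$ with $3\leq s\leq a/2$ and $s/a\geq t$, then
\begin{equation}\label{low}
\delta^*_N(p)\geq N\gamma t^3/72 .
\end{equation}

\emph{Lower bound in A.} Take $p_i=\gamma/i$ for all $i\leq d$, so that $\gamma\geq1/(1+\ln d)$. Let $J$ be the number of $j$ with $\sqrt d\leq2^j\leq d/2$. For large $d$ we have $J\asymp\ln d$ and $32\leq J\leq\ln d\leq N$. Choose $k\geq1$ with $2N\leq2^kJ<4N$. Divide each of the $J$ intervals $(2^j,2^{j+1}]$ into $2^k$ equal parts. The parts have length $2s=2^{j-k}\geq\sqrt d\,J/(4N)\geq8$, and $s/a\geq2^{-k-2}\geq J/(16N)$. Now (\ref{low}) gives $\delta^*_N(p)\geq C'(\ln d/N)^2$.

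\smallskip
\emph{Lower bound in B.} Take $d=12N$ and $\gamma=E/\sum_{i\leq d}(h_i/i)\asymp1/h_N$, and put the remaining mass at $i=1$. Since $\gamma\ln d\to0$, for large $N$ this gives a non-increasing distribution with energy $E$. Divide $(6N,12N]$ into $2N$ intervals of length $6$. Then (\ref{low}) with $t=1/(4N)$ gives a lower bound of order $1/(N^2h_N)$. $\Box$

\subsection{Two lemmas}

\begin{lemma}\label{L1}
Let $K\subseteq\N$, let $\{g_i\}$ be a sequence of nonnegative numbers, and let $\mu,\Phi\geq0$. Suppose that for each $n\in\N$ there is a non-increasing nonnegative sequence $v^n$ such that
\begin{itemize}
\item[\rm(i)] $\sum_ie^{-g_i}v^n_i\leq1$;
\item[\rm(ii)] $v^n_i\geq e^{-\mu}v^n_{a+1}$ for each block $(a,b]$ of $K$ and each $i\in(a,b]$;
\item[\rm(iii)] $\frac1n\sum_{i=1}^n\ln\frac{1}{nv^n_i}\leq\Phi$.
\end{itemize}
Then for all non-increasing distributions $p\succ_Kq$
\[
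S(p)\leq S(q)+\sum_ig_ip_i+\mu\TV(p,q)+\Phi .
\]
\end{lemma}

\emph{Proof.} We may assume that $S(q)<+\infty$. We have $q=\sum_n\pi_nu^n$, where the numbers $\pi_n=n(q_n-q_{n+1})$ form a probability distribution. The sequence $v=\sum_n\pi_nv^n$ is non-increasing, satisfies (i) and (ii), and is bounded by $e^{g_1}$.

Let $\pi_n>0$. Then $q_i$, $v^n_i$ and $v_i$ are positive for $i\leq n$. Apply $\ln x\leq x-1$ to $x=nq_iv^n_i/v_i$, average over $i\leq n$, and use (iii):
\[
\frac1n\sum_{i\leq n}\ln\frac1{v_i}\leq\frac1n\sum_{i\leq n}\ln\frac1{q_i}+\Phi+\sum_{i\leq n}\frac{q_iv^n_i}{v_i}-1 .
\]
Multiply by $\pi_n$ and sum over $n$. The order of summation can be changed, because $\ln(1/v_i)\geq-g_1$ and the other summands are nonnegative. We obtain
\begin{equation}\label{cross}
\sum_iq_i\ln\frac1{v_i}\leq S(q)+\Phi .
\end{equation}

For $i$ in a block $(a,b]$ put $A_i=\ln(1/v_{a+1})\in[-g_1,+\infty]$ and $B_i=\ln(v_{a+1}/v_i)$, with $B_i=0$ if $v_{a+1}=0$. Then $\ln(1/v_i)=A_i+B_i$. By (ii), $0\leq B_i\leq\mu$, so
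\[
\sum_ip_iB_i\leq\sum_iq_iB_i+\mu\TV(p,q).
\]
The sequence $A$ is nondecreasing and constant on blocks. So each set $\{i\,|\,A_i>t\}$ is either empty or equal to $(k,+\infty]$ with $k\in K\cup\{0\}$. Since $p\succ_Kq$, its $p$-mass does not exceed its $q$-mass. Integration over $t>-g_1$ gives $\sum_ip_iA_i\leq\sum_iq_iA_i$.

By (i) and the Gibbs inequality, $S(p)\leq\sum_ip_i(g_i+A_i+B_i)$. The claim follows from the last two estimates and (\ref{cross}). $\Box$

\begin{lemma}\label{L2}
Let $K$ be a finite set with largest element $M$ such that $b>8w$ for each finite block $(a,b]$ of length $w\geq2$. Let $p\succ_Kq$ be non-increasing distributions with $S(p)<+\infty$. Then
\[
S(p)-S(q)\leq8\sum_{(a,b]}V(a,b)+\sum_{i>M}p_i\ln\frac e{p_i},
\]
where $V$ is defined in (\ref{V}) and the first sum is over the finite blocks of length at least $2$.
\end{lemma}

\emph{Proof.} We may assume that $S(q)<+\infty$. Put $\phi_p(t)=\sum_i[p_i-t]_+=1-\sum_i\min\{p_i,t\}$, where $[x]_+=\max\{x,0\}$. Since $\int_0^1\min\{x,t\}\,dt/t=x\ln(e/x)$ for $x\in[0,1]$, we have
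\[
S(p)-S(q)=\int_0^1\left(\phi_q(t)-\phi_p(t)\right)\frac{dt}{t}.
\]
For $t\geq q_1$ the integrand is nonpositive. For $t<q_{M+1}$ we have $\min\{q_i,t\}=t$ for all $i\leq M$, so $\phi_q(t)-\phi_p(t)\leq\sum_{i>M}\min\{p_i,t\}$. This range contributes at most $\sum_{i>M}p_i\ln(e/p_i)$.

The remaining values of $t$ satisfy $q_{b+1}\leq t<q_{a+1}$ for some finite block $(a,b]$. Let $w$ be its length. Since $b\in K$,
\begin{align*}
\phi_q(t)&=\sum_{i\leq b}(q_i-t)+\sum_{a<i\leq b}[t-q_i]_+\leq\sum_{i\leq b}(p_i-t)+w[t-q_b]_+,\\
\phi_p(t)&=\sum_{i\leq b}(p_i-t)+\sum_{i\leq b}[t-p_i]_++\sum_{i>b}[p_i-t]_+ .
\end{align*}
So the integrand is nonpositive unless $t_1<t<t_2$, where $t_1=q_b$ and $t_2=q_{a+1}$. In particular, blocks of length $1$ give no positive contribution.

Let $w\geq2$ and $L=t_2-t_1>0$. Let $I$ be the real interval $[p_{b+8w},p_{b-8w}]$. In the last two sums for $\phi_p$ keep only the indices $i\in(b-8w,b+8w]$. This gives
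\[
\phi_q(t)-\phi_p(t)\leq w\big(t-t_1-8\,\mathrm{dist}(t,I)\big),\qquad t_1<t<t_2 .
\]
Let $l$ be the length of $I\cap[t_1,t_2]$. The set $[t_1,t_2]\setminus I$ consists of at most two intervals of total length $L-l$, so $\int_{t_1}^{t_2}\mathrm{dist}(t,I)\,dt\geq(L-l)^2/4$. Also, $(t-t_1)/t\leq L/t_2$ and $1/t\geq1/t_2$. Hence the contribution of the block is at most
\[
w\,\frac{L^2-2(L-l)^2}{t_2}=w\,\frac{2l^2-(L-2l)^2}{t_2}\leq\frac{2wl^2}{t_2}.
\]
If $l>0$ and $I\cap[t_1,t_2]=[x,y]$, then
\[
l^2/t_2\leq(y-x)^2/y\leq4(\sqrt y-\sqrt x)^2\leq4V(a,b)/w .
\]
So the block contributes at most $8V(a,b)$. $\Box$

\end{document}
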